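# Training One Layer at a Time Can Visit Every Long-Term Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with long-term and short-term decision layers can optimize one layer, freeze it, optimize the other, and repeat. We ask how many such rounds are needed in the two-timescale model of Cho et al. (2026) when every optimization is exact. The procedure always reaches a jointly optimal pair, but it can perform exhaustive search on the way. For $n$ long-term decisions with $m$ actions each, we construct an instance of polynomial size on which it adopts all $m^n$ long-term policies. For binary decisions, an effective horizon $H=1/(1-\Gamma)$ of order $2^n$ suffices. Hence, with $O(\log H)$ states, three quarters of the initial gap can survive $\Omega(H)$ rounds, which is the worst possible order. For all $n$ and all large $H$, the worst-case number of rounds is $\min\{2^n,nH\}$ up to a factor $O(\log H)$ on each side. Finally, deciding whether the procedure finishes within a given number of rounds is PSPACE-complete, although one linear program finds the joint optimum.

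## 1 Introduction

Many operations divide control between two layers. A long-term layer commits to a decision, such as replenishment, once per period. A short-term layer then makes a sequence of decisions, such as prices, under that commitment. Different teams often own the two layers, and changing both at once is difficult.

Cho et al. (2026) model this structure and prove convergence of a method that updates both policies together. They compare it with partially adaptive benchmarks, in which only one layer learns. They also suggest that a firm can adopt learning incrementally, beginning with the short-term layer.

That suggestion raises a question. Suppose the firm never trains the layers together. It optimizes the short-term policy against the current long-term policy, then optimizes the long-term policy against the result, and continues in turn. *How many rounds of partial adaptation does it take to replace joint adaptation?*

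There are reasons to expect a small number. The layers share one objective, there are only two of them, and each phase solves an entire Markov decision process (MDP). The procedure also has no suboptimal resting point.

We show that it can nevertheless try every long-term policy. The cause is how the short-term layer prepares for commitments that are not currently in use. Its best response treats such a commitment as a one-time deviation, so it may prefer a small immediate gain to a plan that pays off under repeated use. The long-term layer then evaluates the commitment together with that frozen plan and rejects it. Our constructions use this effect to hide all improvements except one in every round.

## 2 Related Literature and Contributions

**Optimization by layers.** Chang et al. (2003) formulate MDPs with several time scales. Time aggregation optimizes one group of states while the others are fixed (Cao et al., 2002; Arruda and Fragoso, 2015), and Bertsekas (2021) improves the policies of cooperating agents in turn. These works establish improvement and convergence properties. We know of no superpolynomial lower bound for exact alternation between two layers of an MDP.

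**Lower bounds for policy iteration.** Melekopoglou and Condon (1994) give exponential examples for rules that switch one action at a time. Building on Friedmann (2009), Fearnley (2010) proves an exponential bound for Howard's rule, which switches all improvable states. Hollanders et al. (2012) extend it to discounting, and Zhong and Ye (2026) obtain one for deterministic discounted MDPs. With $n$ states and $m$ actions, Howard's rule visits $O(m^n/n)$ policies (Mansour and Singh, 1999), while a specially designed rule can visit $\Omega(m^{n/2})$ (Ashutosh et al., 2020).

These lower bounds do not transfer to our procedure, one round of which improves a policy at least as much as a Howard step on the joint problem. We borrow two ideas from this literature. Our binary construction starts from the sign-reversing chain of Melekopoglou and Condon. Distracting an algorithm from a valuable action that has a small one-step advantage is an idea of Friedmann and Fearnley.

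**Upper bounds and prediction.** Ye (2011), Hansen et al. (2013), and Scherrer (2016) bound policy iteration in terms of the discount factor. Theorem 1 adapts their argument and serves as our benchmark. Adler et al. (2014) and Fearnley and Savani (2015) show that the paths of certain simplex rules are PSPACE-complete to predict.

Our contributions are as follows.

- **The exact worst case.** For every $m$ and $n$, the procedure can visit all $m^n$ long-term policies on an instance of polynomial size (Theorem 2).
- **The role of the horizon.** One family attains the policy-counting bound exactly and the time scale of the contraction bound up to a constant. An extension covers all $n$ and all large $H$ up to logarithmic factors (Theorem 3).
- **Hardness of prediction.** The procedure can simulate any polynomial-space computation (Theorem 4).

Section 3 gives the model and Section 4 the procedure. Section 5 states the results, Section 6 traces a small instance, and Section 7 concludes. The proofs are in the Supplementary Material.

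## 3 Problem Setup

### 3.1 Two-timescale Decision Process

We use the model of Cho et al. (2026). Period $t$ begins in a long-term state $x_t\in\mathcal X$, where the long-term policy $\pi$ chooses $u_t\in\mathcal U(x_t)$ at cost $c(x_t,u_t)$. A within-period state $s_{t,0}$ is then drawn given $(x_t,u_t)$.

For $k=0,\dots,K-1$, the short-term policy $\phi$ chooses an action at the node $(s_{t,k},u_t,k)$. The node and action determine the reward $r_{t,k}$ and the law of $s_{t,k+1}$. Finally, $x_{t+1}$ is drawn given $(s_{t,K},u_t)$. All state and action sets are finite.

### 3.2 Period Payoff and Performance Objective

The period payoff is $R_t=\sum_k r_{t,k}-c(x_t,u_t)$. For $\Gamma\in(0,1)$, let

$$V^{\pi,\phi}(x)=\mathbb E^{\pi,\phi}\Big[\sum_{t\ge0}\Gamma^tR_t\;\Big|\;x_0=x\Big],\qquad H=\frac1{1-\Gamma}.$$

For a continuation value $V$, define

$$F^\phi_{x,u}(V)=\mathbb E^\phi\big[R_0+\Gamma V(x_1)\mid x_0=x,\ u_0=u\big],\qquad F_{x,u}(V)=\max_\phi F^\phi_{x,u}(V).$$

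By backward induction, one deterministic $\phi$ attains this maximum for all $(x,u)$. These maps are monotone and $\Gamma$-Lipschitz in the maximum norm.

The jointly optimal value $V^*$ is the fixed point of $(\mathcal TV)(x)=\max_uF_{x,u}(V)$. For deterministic $\pi$, the value $V^\pi=\max_\phi V^{\pi,\phi}$ is the unique solution of $V(x)=F_{x,\pi(x)}(V)$.

## 4 Methodology

We give each layer an exact optimizer and count how often control passes between the layers.

> **Algorithm 1. Training one layer at a time**
>
> Start from a deterministic long-term policy $\pi_0$. For $r=0,1,\dots$:
>
> 1. *Short-term phase.* Freeze $\pi_r$. Choose a deterministic $\phi_r$ that is optimal from every short-term node.
> 2. *Long-term phase.* Freeze $\phi_r$. If $\pi_r$ is optimal from every long-term state, stop and set $N=r$. Otherwise, choose a deterministic $\pi_{r+1}$ that is.

We call $N$ the number of rounds. The short-term phase also optimizes the nodes below unused long-term actions, so

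$$F^{\phi_r}_{x,u}(V^{\pi_r})=F_{x,u}(V^{\pi_r})\quad\text{for all }(x,u).\tag{1}$$

This agrees with the population update of Cho et al., which acts at every node. Without this requirement, a poor short-term plan could block a good commitment forever.

## 5 Convergence Analysis

### 5.1 Global Convergence

Write $V_r=V^{\pi_r}$ and $E_r=\|V^*-V_r\|_\infty$.

**Theorem 1 (Upper bounds).** *Algorithm 1 stops at a jointly optimal pair. It satisfies $E_{r+1}\le\Gamma E_r$ and*

$$N\le\min\Big\{\prod_x|\mathcal U(x)|-1,\ \ (1+H\ln H)\sum_x\big(|\mathcal U(x)|-1\big)\Big\}.$$

Neither bound depends on the size of the short-term layer. The first says only that no long-term policy is adopted twice. The next result shows that it cannot be improved.

### 5.2 Exhaustive Search

**Theorem 2 (Every long-term policy is visited).** *Let $n\ge1$ and $m\ge2$. There is an instance with $K=1$ and an initial policy such that:*

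1. *There are $2n+1$ long-term states. Of these, $n$ have $m$ actions and the others have one.*
2. *Each short-term node has at most $nm^3$ actions. All data, including $\Gamma$, are rational with bit length polynomial in $n$ and $m$.*
3. *Every best response in Algorithm 1 is unique, and $N=m^n-1$.*

Every round in this instance is a strict improvement, so neither team sees a reason to change the procedure. Yet the firm passes through all long-term policies, from the worst to the best. Joint optimization of the same instance is a linear program of polynomial size.

### 5.3 Dependence on the Effective Horizon

Theorem 2 uses a very long horizon. Theorem 1 shows that some growth of $H$ is necessary, and we now determine how much. Let $N^*(n,\Gamma)$ be the largest possible number of rounds when at most $n$ long-term states have two actions and all others have one.

**Theorem 3 (Rounds and horizon).**

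*(a) If $H\ge2^{n+14}$, then $N^*(n,\Gamma)=2^n-1$. This is attained with $K=1$, $2n+1$ long-term states, at most $n+1$ actions per short-term node, and unique best responses. In that instance $E_0\le1$, and one fixed state $x$ satisfies*

$$V^*(x)-V_r(x)\ge\tfrac34\qquad\text{for all }r<2^{n-1}.$$

*(b) For all $n\ge1$ and $H\ge2^{15}$,*

$$2^{-17}\min\Big\{2^n,\frac{nH}{\log_2H}\Big\}\ \le\ N^*(n,\Gamma)\ \le\ \min\big\{2^n,\ n(1+H\ln H)\big\}.$$

By Theorem 1, $\lceil H\ln2\rceil$ rounds always halve the gap. Taking $n=\lfloor\log_2H\rfloor-14$ in part (a) shows that $\Omega(H)$ rounds can be necessary. The number of decisions is also optimal up to an additive constant, because $\Omega(H)$ rounds require $\log_2H-O(1)$ binary decisions.

**Remark 1 (The coordination contrast).** Cho et al. measure coordination by the gain from adapting both layers minus the two gains from adapting one. Apply this contrast with exact optimization, baseline $(\pi_r,\phi_r)$, and the initial state in part (a). The short-term gain is zero, so the contrast is at least $V^*(x)-V_{r+1}(x)$. It therefore remains at least three quarters of the original gap for all $r<2^{n-1}-1$.

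**Remark 2 (Inexact training).** The best responses in our instances are strict. They are unchanged if the frozen layer is replaced by a sufficiently close randomized policy. The same sequence therefore arises under any training method that brings each layer close enough to its best response before handing over.

### 5.4 Predicting the Procedure

A firm might hope to recognize slow instances in advance. For the next result, inputs are rational and listed explicitly, and ties are broken by any fixed polynomial-time rule.

**Theorem 4 (Hardness of prediction).** *Given an instance and $\pi_0$, each of the following problems is PSPACE-complete:*

1. *Does Algorithm 1 stop within a number of rounds given in binary?*
2. *Does it ever adopt a given long-term action?*

*Hardness holds with $K=1$, at most two actions per long-term state, and unique best responses.*

For fixed $\Gamma$, Theorem 1 makes both problems solvable in polynomial time by simulation.

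## 6 Illustration: Three Long-Term Decisions

In the instance of Theorem 3(a), each long-term decision $u_i\in\{-1,+1\}$ has a sign $\sigma_i=u_1\cdots u_i$. Reversing decision $i$, with a suitable short-term plan, is profitable exactly when $\sigma_i=-1$. There are three kinds of short-term plan:

- A *patient* plan collects the full value of a commitment, but slowly.
- A *quick* plan has a slightly larger immediate advantage, which disappears once one particular other decision is improved.
- An *idle* plan keeps the loss from a one-time deviation small.

The table shows the plans that the short-term layer attaches to the three unused actions.

| $r$ | Policy $u$ | Signs $\sigma$ | Decision 1 | Decision 2 | Decision 3 |
|---|---|---|---|---|---|
| 0 | $(-,+,+)$ | $(-,-,-)$ | quick | quick | **patient** |
| 1 | $(-,+,-)$ | $(-,-,+)$ | quick | **patient** | idle |
| 2 | $(-,-,-)$ | $(-,+,-)$ | quick | idle | **patient** |
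| 3 | $(-,-,+)$ | $(-,+,+)$ | **patient** | idle | idle |
| 4 | $(+,-,+)$ | $(+,-,-)$ | idle | quick | **patient** |
| 5 | $(+,-,-)$ | $(+,-,+)$ | idle | **patient** | idle |
| 6 | $(+,+,-)$ | $(+,+,-)$ | idle | idle | **patient** |
| 7 | $(+,+,+)$ | $(+,+,+)$ | idle | idle | idle |

In each round, the long-term optimizer switches only to the action with a patient plan. The signs therefore count in binary. The most valuable change, at decision 1, is available from the start but waits until half of all policies have been tried.

## 7 Discussion and Conclusion

Repeated partial adaptation eventually achieves everything that joint adaptation does. In the worst case, however, it enumerates all long-term policies, and its duration is PSPACE-hard to predict. Better optimization within a layer cannot remove this delay, because our phases are already exact. The delay comes from evaluating new commitments with short-term plans chosen for the old policy.

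These are worst-case results on constructed instances. They do not show that alternation is slow in the used-car study of Cho et al. They also count rounds of retraining and do not compare running times with joint gradient learning. Two questions remain open: closing the $O(\log^2H)$ gap in Theorem 3(b), and identifying inventory structures that guarantee few rounds.

## References

Adler, I., Papadimitriou, C., and Rubinstein, A. (2014). On simplex pivoting rules and complexity theory. *IPCO*.

Arruda, E. F., and Fragoso, M. D. (2015). Solving average cost Markov decision processes by means of a two-phase time aggregation algorithm. *European Journal of Operational Research*, 240.

Ashutosh, K., Consul, S., Dedhia, B., Khirwadkar, P., Shah, S., and Kalyanakrishnan, S. (2020). Lower bounds for policy iteration on multi-action MDPs. *IEEE CDC*.

Bertsekas, D. (2021). Multiagent reinforcement learning: Rollout and policy iteration. *IEEE/CAA Journal of Automatica Sinica*, 8.

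Cao, X.-R., Ren, Z., Bhatnagar, S., Fu, M., and Marcus, S. (2002). A time aggregation approach to Markov decision processes. *Automatica*, 38.

Chang, H. S., Fard, P. J., Marcus, S. I., and Shayman, M. (2003). Multitime scale Markov decision processes. *IEEE Transactions on Automatic Control*, 48.

Cho, Y. H., Stoll, F., Sun, W. W., Lin, G., and Biller, S. (2026). Two-timescale hierarchical reinforcement learning for resilient operations. arXiv:2607.23434.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. *ICALP*.

Fearnley, J., and Savani, R. (2015). The complexity of the simplex method. *STOC*.

Friedmann, O. (2009). An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.

Hansen, T. D., Miltersen, P. B., and Zwick, U. (2013). Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60.

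Hollanders, R., Delvenne, J.-C., and Jungers, R. M. (2012). The complexity of policy iteration is exponential for discounted Markov decision processes. *IEEE CDC*.

Mansour, Y., and Singh, S. (1999). On the complexity of policy iteration. *UAI*.

Melekopoglou, M., and Condon, A. (1994). On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6.

Scherrer, B. (2016). Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36.

Zhong, H., and Ye, Y. (2026). Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.

---

# Supplementary Material

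Section S1 proves Theorem 1. Section S2 sets up the constructions, and Section S3 proves Theorem 2. Section S4 proves a simulation lemma, from which Sections S5 and S6 derive Theorems 3 and 4.

## S1 Proof of Theorem 1

**Step 1. Improvement.** Let $(\mathcal T_rV)(x)=\max_uF^{\phi_r}_{x,u}(V)$. By (1), $\mathcal T_rV_r=\mathcal TV_r\ge V_r$. The algorithm stops exactly when $V_r$ is the fixed point of $\mathcal T_r$, and hence exactly when $V_r=V^*$.

Otherwise, iterating the monotone contraction $\mathcal T_r$ from $V_r$ gives

$$V_{r+1}\ge V^{\pi_{r+1},\phi_r}\ge\mathcal TV_r\ge V_r,\qquad \mathcal TV_r\ne V_r.$$

Thus $E_{r+1}\le\Gamma E_r$. Since $V_r$ depends only on $\pi_r$, no long-term policy repeats. This proves termination and the first bound on $N$.

**Step 2. Elimination.** Let $\Delta(x,u)=V^*(x)-F_{x,u}(V^*)\ge0$ and $\Delta_r=\max_x\Delta(x,\pi_r(x))$. We have

$$V^*(x)-V_r(x)=\Delta(x,\pi_r(x))+\big[F_{x,\pi_r(x)}(V^*)-F_{x,\pi_r(x)}(V_r)\big].$$

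The bracket lies in $[0,\Gamma E_r]$, so $\Delta_r\le E_r\le H\Delta_r$. In particular, $\Delta_r>0$ for $r<N$.

Let $\tau=\lfloor H\ln H\rfloor+1$. Whenever $r+\tau\le N$, we get $\Delta_{r+\tau}\le\Gamma^\tau H\Delta_r<\Delta_r$. At most $q=\sum_x(|\mathcal U(x)|-1)$ pairs have $\Delta(x,u)>0$. If $N>q\tau$, then $\Delta_0,\Delta_\tau,\dots,\Delta_{q\tau}$ would be $q+1$ distinct positive values of $\Delta$. Hence $N\le q\tau$. ∎

## S2 Short-Term Actions as Affine Maps

All constructions have $K=1$ and $c\equiv0$. The initial within-period state is the current long-term state, and the final within-period state becomes the next long-term state. A short-term node is therefore a pair consisting of a long-term state and a long-term action.

From now on, $x_1,\dots,x_n,y_1,\dots,y_n$ are names of long-term states. There is one further state, which is absorbing with zero reward. Only the $x_i$ have more than one long-term action. For a value vector $V\in\mathbb R^{2n}$, write

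$$X_i=V(x_i),\qquad Y_i=V(y_i),\qquad D_i=X_i-Y_i.$$

A *plan* is an affine map $A(V)=a_0+\sum_xa_xV(x)$ with all $a_x\ge0$ and with *mass* $\sum_xa_x\le\Gamma$. It represents a short-term action that pays $a_0$, moves to $x$ with probability $a_x/\Gamma$, and otherwise moves to the absorbing state. If $A$ is available at state $x$, its *gain* at $V$ is $A(V)-V(x)$.

The Bellman equations give two tests.

- **Short-term test.** Suppose the largest gain at $W$ is zero at every node $(x,\pi(x))$. Then $V^\pi=W$, and the short-term phase chooses a plan of largest gain at $W$ at every node.
- **Long-term test.** Freeze one plan per node. Suppose the plans used by $\pi'$ have zero gain at $W$, and all other frozen plans have negative gain. Then $\pi'$ is the unique long-term best response.

## S3 Proof of Theorem 2

**Step 1. The instance.** The long-term actions at $x_i$ are $v\in\{0,\dots,m-1\}$. Let $[\cdot]$ denote the residue modulo $m$. Set

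$$\lambda=\frac1{16nm^2},\qquad h_i=\lambda^i,\qquad\theta=\lambda^{n+1},\qquad\omega=\frac\theta{4m}.$$

Define the affine maps $z_i=D_i/h_i$ for $1\le i\le n$, together with $z_0\equiv0$ and $z_{n+1}\equiv m-1$. For $a\in\{0,\dots,m-1\}$, let

$$L_{i,a}=\frac1{4n}\sum_{j=1}^n(X_j+Y_j)+mh_i\,(2az_{i-1}-a^2).$$

The plans at $y_i$ are the maps $L_{i,a}$. At the node $(x_i,v)$, define the following *targets* for each $a$:

- one *final* target $L_{i,a}+h_i[v+a]$;
- a *decoy* target $L_{i,a}+h_id+\theta(e+\frac12-z_j)$ for each integer triple $(d,j,e)$ with $0\le d<[v+a]$, $i<j\le n+1$, and $0\le e\le m-2$.

Order all triples at $x_i$ by increasing $d$, then decreasing $j$, then increasing $e$, and give them ranks $0,1,\dots$ in that order. Give all final targets the rank $J=nm^2$, which exceeds every decoy rank. A target $G$ of rank $q$ defines the plan

$$(1-\omega^q)X_i+\omega^qG.$$

In each target, the terms involving a $z$ change any coefficient by at most $1/(8n)$ and have mass zero. All targets, and all $L_{i,a}$, therefore have nonnegative coefficients and mass $1/2$. The plans are valid for $\Gamma=1-\omega^J/2$. The stated size bounds follow.

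**Step 2. Candidate values.** For a long-term policy $u=(u_1,\dots,u_n)$, define the digits $\sigma_i=[u_1+\dots+u_i]$, with $\sigma_0=0$ and $\sigma_{n+1}=m-1$. Let $W^u$ solve the contractive system

$$Y_i=L_{i,\sigma_{i-1}},\qquad X_i=L_{i,\sigma_{i-1}}+h_i\sigma_i\qquad(1\le i\le n).$$

At $W^u$ we have $z_i=\sigma_i$, and so

$$L_{i,a}-L_{i,\sigma_{i-1}}=-mh_i(a-\sigma_{i-1})^2.\tag{S1}$$

Thus $L_{i,\sigma_{i-1}}$ is the unique best plan at $y_i$, and its gain is zero.

**Step 3. The short-term phase.** Call $G(W^u)-W^u(x_i)$ the *excess* of a target $G$ at $x_i$. Call $\ell=[v+\sigma_{i-1}]$ the *level* of action $v$. The current action has level $\sigma_i$.

By (S1) and $m\theta\le h_i/2$, every target with $a\ne\sigma_{i-1}$ has excess at most $-h_i/2$. For $a=\sigma_{i-1}$, the excesses of the final and decoy targets are, respectively,

$$h_i(\ell-\sigma_i)\qquad\text{and}\qquad h_i(d-\sigma_i)+\theta\big(e+\tfrac12-\sigma_j\big).\tag{S2}$$

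No decoy has zero excess, and every nonzero excess has absolute value in $[\theta/2,m]$. Since $\omega m<\theta/2$, a nonzero gain exceeds in absolute value every gain of larger rank. Consequently, the best plan at a node is determined as follows.

- If some target has positive excess, the one of smallest rank among these is chosen.
- Otherwise, the best final target is chosen.

In both cases the choice is unique and has $a=\sigma_{i-1}$. For the second case, this follows from (S1) and $0\le[v+a]\le m-1$.

If $\ell\le\sigma_i$, no excess is positive, so the final target is chosen. Its gain is zero for the current action. The short-term test gives $V^u=W^u$.

Suppose some digit is below $m-1$, and let $k\le n$ be the last such position. Actions with $\ell>\sigma_i$ exist only for $i\le k$. By (S2), the choices for those actions are:

| Position | Level | Chosen target |
|---|---|---|
| $i<k$ | $\ell>\sigma_i$ | decoy $(\sigma_i,\,k,\,\sigma_k)$ |
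| $i=k$ | $\ell=\sigma_k+1$ | final |
| $i=k$ | $\ell>\sigma_k+1$ | decoy $(\sigma_k+1,\,n+1,\,0)$ |

**Step 4. The long-term phase.** Let $u'$ agree with $u$ except that $u'_k=[u_k+1]$. Let $W$ be its value under the frozen plans. This policy uses only final targets at the states $x_i$. Moreover, all frozen targets at $x_i$ and the frozen plan at $y_i$ share the term $L_{i,\sigma_{i-1}}$. Hence

$$z_k(W)=\sigma_k+1,\qquad z_i(W)=\sigma_i\quad(i\ne k).$$

Every frozen target not used by $u'$ has negative excess at $W$:

- An unused final target has a lower level than the action in use.
- A decoy at $i<k$ has excess $\theta(\sigma_k+\frac12-z_k(W))=-\theta/2$.
- A decoy at $k$ has excess $\theta(\frac32-m)<0$.

By the long-term test, $u'$ is the unique best response.

**Step 5. Counting.** Replacing $u$ by $u'$ adds one modulo $m$ to each of $\sigma_k,\dots,\sigma_n$. Thus digit $k$ increases by one, and all later digits change from $m-1$ to $0$. This is an increment in base $m$. Starting from $u=0$, the algorithm visits all $m^n$ policies. ∎

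## S4 A Simulation Lemma

Give each index $i\in\{1,\dots,n\}$ a parent $p(i)\in\{0,\dots,i-1\}$. A policy $u\in\{-1,+1\}^n$ determines signs by

$$\sigma_0=1,\qquad\sigma_i=u_i\sigma_{p(i)}.$$

This is a bijection between policies and sign vectors. *Flipping* $k$ means reversing $u_k$. It reverses the signs of $k$ and all its descendants.

A *rule* $j$ consists of a set $C_j\subseteq\{1,\dots,n\}$, required signs $e_{jl}$ for $l\in C_j$, and an index $k_j\in C_j$ whose required sign is $-1$. A *program* is a set of rules such that every sign vector other than the all-plus vector satisfies exactly one rule. A step of the program flips the index $k_j$ of that rule. Each step increases $\sigma$ lexicographically, so the program ends at the all-plus vector.

Choose $\varepsilon_i\in(0,1)$, and set $h_0=1$ and $h_i=(1-\varepsilon_i)h_{p(i)}/2$. Let $\mathcal J_i$ be the set of rules that have $k_j\ne i$ and do not require $\sigma_i=+1$. Define

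$$O_i=\{i\}\cup\bigcup_{j\in\mathcal J_i}C_j,\qquad\Lambda_i=\sum_{l\in O_i}\frac{h_i}{h_l}\ge1.$$

**Lemma S1.** *Suppose $H\ge64\max_i\Lambda_i/\varepsilon_i^2$. There is an instance, with at most $|\mathcal J_i|+2$ plans at each node of $x_i$, on which Algorithm 1 executes exactly one program step per round from every initial policy. All best responses are unique, and the algorithm stops when the program ends. For rational parameters, the instance can be constructed in polynomial time.*

*Proof.*

**Step 1. The instance.** Put $X_0\equiv1$ and $Y_0\equiv0$, so that $D_0\equiv1$. Set

$$\theta_i=\frac{\varepsilon_ih_i}{4\Lambda_i},\qquad\delta_i=\frac{\theta_i}{4h_i},\qquad Z_i=\theta_i\sum_{l\in O_i}\frac{X_l+Y_l}{h_l}.$$

Then $\theta_i\le h_i/4$, and $Z_i$ has mass $\varepsilon_i/2$. Define

$$T_{i,+1}=(1-\varepsilon_i)X_{p(i)}+Z_i,\qquad T_{i,-1}=(1-\varepsilon_i)Y_{p(i)}+Z_i,\qquad\bar T_i=\tfrac12(T_{i,+1}+T_{i,-1}).$$

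For each rule $j$, let

$$\psi_j=1-\sum_{l\in C_j}\Big(1-\frac{e_{jl}D_l}{h_l}\Big).$$

State $y_i$ has the single plan $\bar T_i$. Node $(x_i,v)$ has the plans

$$\begin{aligned}
\text{patient:}&\quad(1-\delta_i)X_i+\delta_iT_{i,v},\\
\text{idle:}&\quad(1-\tfrac12\delta_i)X_i+\tfrac12\delta_i(\bar T_i-2h_i),\\
\text{quick, for each }j\in\mathcal J_i\text{:}&\quad T_{i,v}-2h_i+\theta_i\psi_j.
\end{aligned}$$

For $l\in C_j$, the coefficients of $\theta_i\psi_j$ on $X_l$ and $Y_l$ are $\pm\theta_i/h_l$. The term $Z_i$ offsets the negative one, so all plans have nonnegative coefficients.

Each $T_{i,v}$ has mass at most $1-\varepsilon_i/2$, and $\psi_j$ has mass zero. Every plan at $x_i$ or $y_i$ therefore has mass at most

$$1-\frac{\delta_i\varepsilon_i}4=1-\frac{\varepsilon_i^2}{64\Lambda_i}\le\Gamma.$$

**Step 2. Values and gains.** Let $W^u$ be the value of $u$ under patient plans. It solves $X_i=T_{i,u_i}$ and $Y_i=\bar T_i$. Subtracting gives $D_i=u_i(1-\varepsilon_i)D_{p(i)}/2$, and induction yields

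$$D_i(W^u)=h_i\sigma_i.$$

Thus $\psi_j(W^u)=1$ if rule $j$ is satisfied, and $\psi_j(W^u)\le-1$ otherwise. Also, $\bar T_i-X_i=-h_i\sigma_i$ and $T_{i,-u_i}-X_i=-2h_i\sigma_i$ at $W^u$. The gains at $W^u$ are therefore:

| Plan | Current action $u_i$ | Other action, $\sigma_i=+1$ | Other action, $\sigma_i=-1$ |
|---|---|---|---|
| patient | $0$ | $-2\delta_ih_i$ | $2\delta_ih_i$ |
| idle | $-\frac12\delta_ih_i(2+\sigma_i)$ | $-\frac32\delta_ih_i$ | $-\frac12\delta_ih_i$ |
| quick $j$ | $-2h_i+\theta_i\psi_j$ | $-4h_i+\theta_i\psi_j$ | $\theta_i\psi_j$ |

**Step 3. The short-term phase.** Under the current action, the patient plan has zero gain and all others have negative gain. Hence $V^u=W^u$. If all signs are positive, every plan under an unused action has negative gain, and the algorithm stops.

Otherwise, let $j$ be the satisfied rule and let $k=k_j$. The unique best plan under the unused action at $x_i$ is as follows.

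- If $\sigma_i=+1$, it is the idle plan.
- If $\sigma_i=-1$ and $i\ne k$, then $j\in\mathcal J_i$. The best plan is quick plan $j$, because $\theta_i=4\delta_ih_i>2\delta_ih_i$.
- If $i=k$, no rule in $\mathcal J_k$ is satisfied. The best plan is the patient one.

**Step 4. The long-term phase.** Let $u'$ result from flipping $k$. All frozen plans that it uses at the states $x_i$ are patient, so its value is $W^{u'}$. Apply the table at $u'$ to the other frozen plans.

The old action at $x_k$ has gain $-2\delta_kh_k$, since the sign of $k$ is now positive. Idle plans always have negative gain. Rule $j$ requires $\sigma_k=-1$ and is now violated, so each frozen quick plan at $x_i$ has gain at most $-\theta_i$. By the long-term test, $u'$ is the unique best response. ∎

## S5 Proof of Theorem 3

The upper bounds follow from Theorem 1. For the lower bounds, we run several binary counters in succession.

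**Step 1. The program.** Take $q$ consecutive blocks of $b$ indices, with $p(i)=i-1$. The rule that flips $k$ requires positive signs in all earlier blocks, $\sigma_k=-1$, and positive signs after $k$ in its own block. Thus the program flips the last negative index of the first unfinished block. This increments that block as a binary counter and reverses all later blocks.

Initially, give every index in block $l$ the sign $(-1)^l$. Completing a block from all-minus takes $2^b-1$ steps, an odd number. By induction, each block is all-minus when its turn begins. The program therefore takes $q(2^b-1)$ steps.

**Step 2. The horizon.** Suppose $i$ has position $t\in\{1,\dots,b\}$ in its block, and let $f$ be the last index of that block. Set $\varepsilon_i=(t+1)^{-2}$.

Rules of later blocks require $\sigma_i=+1$, so $O_i\subseteq\{1,\dots,f\}$. We have $h_l\ge2h_{l+1}$ and $\prod_{t\ge1}(1-(t+1)^{-2})=1/2$. Hence

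$$\Lambda_i\le\frac{2h_i}{h_f}\le2^{b-t+2}.$$

Since $(t+1)^42^{-t}\le64$ for all $t\ge1$,

$$64\Lambda_i/\varepsilon_i^2\le2^{b+8}(t+1)^42^{-t}\le2^{b+14}.$$

By Lemma S1, Algorithm 1 takes $q(2^b-1)$ rounds whenever $H\ge2^{b+14}$.

**Step 3. Part (a).** Take $q=1$ and $b=n$. There are $n$ rules, so each node has at most $n+1$ plans. The maps $T_{i,v}$ and $\bar T_i$ send $[0,1]^{2n}$ into $[0,1]$. Every $W^u$, including $V^*$, therefore lies in this cube, and $E_0\le1$.

For $r<2^{n-1}$ we have $u_1=\sigma_1=-1$. The final policy has $u_1=+1$, so monotonicity gives

$$V^*(x_1)=T_{1,+1}(V^*)\ge T_{1,+1}(V_r)=V_r(x_1)+2h_1=V_r(x_1)+\tfrac34.$$

**Step 4. Part (b).** Let $b=\min\{n,\lfloor\log_2H\rfloor-14\}\ge1$ and $q=\lfloor n/b\rfloor$. If $b=n$, we obtain $2^n-1\ge2^{n-1}$ rounds. Otherwise, $2^b-1\ge2^{-16}H$ and $q\ge n/(2\log_2H)$, which gives at least $2^{-17}nH/\log_2H$ rounds. ∎

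## S6 Proof of Theorem 4

**Step 1. Membership.** Each phase is solvable in polynomial time by linear programming and backward induction. A simulation stores only the current deterministic policies and a round counter. By Theorem 1, the counter has polynomial length. Both problems are therefore in PSPACE.

**Step 2. The source problem.** Consider Boolean registers $z_1,\dots,z_d$ with given initial contents and $z_1=0$. An explicit list of $2^g$ instructions is executed cyclically. Each has the form $z_a\leftarrow\mathrm{NAND}(z_b,z_c)$ with $a\notin\{b,c\}$.

Deciding whether $z_1$ ever becomes $1$ is PSPACE-hard. Indeed, one pass can evaluate the next-configuration circuit of a polynomial-space machine in scratch registers, copy the result back by double negation, and write the acceptance bit to $z_1$. Dummy instructions pad the length to a power of two.

There are $2^{d+g}$ combinations of register contents and instruction position. If $z_1$ ever becomes $1$, it does so within that many instructions.

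**Step 3. The program.** Let $w=d+g+3$. Indices $1,\dots,w$ form a chain with $p(i)=i-1$. Their signs encode a binary counter $\nu$, with index $w$ least significant and minus representing $0$. The *current instruction* is number $\lfloor\nu/2\rfloor\bmod2^g$, counting from zero.

Register $a$ is represented by index $w+a$, whose parent is $w$. Set $z_a=1$ exactly when $u_{w+a}=-1$, or equivalently when $\sigma_{w+a}\ne\sigma_w$. Flipping a counter index leaves all register contents unchanged.

Start with $\nu=0$ and the given register contents. At each step, apply the first case that holds.

1. If all counter signs are positive, flip the first register with negative sign.
2. If $z_1=1$, flip the first counter index with negative sign.
3. If the current instruction would change its target register and that register has negative sign, flip it.
4. Otherwise, flip the last counter index with negative sign. This increments $\nu$.

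These cases split into polynomially many mutually exclusive rules. Case 1 needs $d$ rules. For case 2, specify the position of the first negative counter sign, together with $\sigma_w$ and $\sigma_{w+1}$. For cases 3 and 4, specify the position of the last negative counter sign, the last $g+1$ counter signs, and the signs of register 1 and the registers in the current instruction. Discard inconsistent specifications. This gives $O(d+w2^g)$ rules, each of which requires a negative sign at the index it flips.

**Step 4. Correctness.** Each instruction is current for two successive counter values, and the increment between them reverses every register's sign. If the instruction needs to change its target, case 3 therefore applies at one of those two values. It applies only once, since the target is not an input of the instruction. Thus, while cases 1 and 2 do not apply, the program simulates each instruction in at most three steps.

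If $z_1$ never becomes $1$, the counter runs through all its values. The program takes at least $2^w-1$ steps and never sets $u_{w+1}=-1$.

If $z_1$ becomes $1$, it does so while $\nu<2^{d+g+1}$, before the counter is full. The program then has $u_{w+1}=-1$. Case 2 finishes the counter within $w$ steps, and case 1 finishes the registers within $d$ steps. The total is at most

$$3\cdot2^{d+g}+w+d\le2^w-2.$$

**Step 5. The reduction.** Apply Lemma S1 with $n=w+d$ and $\varepsilon_i=1/2$. Then $h_i\ge4^{-(w+1)}$, so $H=256\,n\,4^{w+1}$ suffices, and all data have polynomial bit length.

On this instance, Algorithm 1 stops within $2^w-2$ rounds if and only if $z_1$ becomes $1$. The same condition determines whether it ever adopts action $-1$ at $x_{w+1}$. Both problems are PSPACE-hard. ∎
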